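\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Distributed Kernel Principal Component Analysis in Stronger Norms:\\ A Communication Threshold at Schatten-4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Liang, Song, Woodruff and Xie showed that $s$ workers can compute $k$ kernel principal components to relative error $\epsilon$ with communication linear in the input dimension $d$, however large the feature space is. They measure the residual in the Schatten-2 norm, which is insensitive to the principal components when the spectrum has a long tail. How much can the norm be strengthened before linear communication becomes impossible?

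We show that for polynomial and Gaussian kernels the boundary is the Schatten-4 norm, that is, the Frobenius norm of the kernel matrix. For Schatten-$p$ error with $2<p<4$, the communication complexity is $\tilde\Theta(sdk/\epsilon^{2/(4-p)})$. At $p=4$ it jumps to $\tilde\Theta(sd^2k/\epsilon)$. These statements hold when $d$ is large compared with the other parameters and, for polynomial kernels, when the degree is at least $3$ and $3+\log_2 k$ respectively. The lower bounds allow any number of rounds and any representation of the output. The upper bound at $p=4$ holds for every kernel. We also show that linear dependence on the sparsity of the points is impossible for every $p>2$.
\end{abstract}

\section{Introduction}

Kernel Principal Component Analysis (KPCA) looks for a $k$-dimensional subspace close to the images of $n$ data points in a feature space. When the points are spread over many machines, even telling each machine the answer can be expensive, since a principal component may depend on all $n$ points. Balcan et al.~\cite{BLSWX} overcame this by finding $\Otil(k/\epsilon)$ data points whose span contains a good subspace. Their protocol has communication $\Otil(s\rho k/\epsilon+sk^2/\epsilon^3)$, where $\rho\le d$ is the number of nonzero entries per point. For constant $\epsilon$, this makes KPCA about as cheap as linear PCA.

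Their error is relative to the sum of the discarded eigenvalues of the kernel matrix. With a nonlinear kernel in high dimension, a great many tiny eigenvalues can make this sum so large that every subspace qualifies, even when the top eigenvalues stand far above the others. The usual remedy is to use a Schatten-$p$ norm with $p>2$, which sums the $(p/2)$-th powers of the eigenvalues. For linear PCA, communication stays linear in $d$ for every $p$. Is the same true of KPCA? If not, where does it stop?

In this paper we locate the boundary at $p=4$, and determine the communication complexity below it and at it.
\begin{center}
\begin{tabular}{llll}
\hline
Norm & Kernel & Leading term & Status\\ \hline
$p=2$ & polynomial, Gaussian & $s\rho k/\epsilon$ & upper bound of~\cite{BLSWX}\\
$2<p<4$ & polynomial, Gaussian & $sdk/\epsilon^{2/(4-p)}$ & upper and lower bound\\
$p=4$ & polynomial, Gaussian & $sd^2k/\epsilon$ & upper and lower bound\\
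$p>2$ & linear, sparse points & $s\rho^{p/2}k/\epsilon$ & lower bound, tight at $p=4$\\ \hline
\end{tabular}
\end{center}
In particular, at $p=4$ a single component of the cubic kernel, to a small constant accuracy, needs $\Omega(d^2)$ bits per worker.

To show that the lower bounds are tight, we give two protocols whose output is not confined to the span of a few data points. For $p<4$, we find a small subspace of the \emph{input} space whose features span a good solution. For $p=4$, we broadcast $\Otil(dk/\epsilon)$ sampled points and decode the solution from them nonlinearly.

{\bf Outline} Sections~\ref{sec:related} and~\ref{sec:back} cover earlier work and notation. Section~\ref{sec:overview} explains the ideas and states the theorems. Section~\ref{sec:lower} proves the lower bounds and Section~\ref{sec:upper} the upper bounds. Three of the proofs are in the appendix.

\section{Related Work}\label{sec:related}

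For linear PCA with $p=2$, Boutsidis, Woodruff and Zhong~\cite{BWZ} give a protocol with $O(sdk)+\poly(sk/\epsilon)$ words and a lower bound of $\Omega(sdk)$. They also prove an $\Omega(s\rho k/\epsilon)$ bound for protocols that must output a subset of the columns. For other Schatten norms, Krylov methods use $\Otil(k/\sqrt\epsilon)$ or fewer matrix-vector products~\cite{MM15,BCW}, and a distributed product with the covariance matrix costs $O(sd)$ numbers. So dense linear PCA has no threshold of our kind. The lower bounds of Woodruff and Zhong~\cite{WZh} concern a different problem, in which a function is applied entrywise to a sum of matrices.

For kernels, Musco and Musco~\cite{MM17} obtain the $p=2$ guarantee for every kernel from $\Otil(k/\epsilon)$ sampled points. Selecting points does not extend to $p=4$. Wang and Zhang~\cite{WZ} show that the standard Nystr\"om method with $c$ columns has Frobenius error ratio $\Omega(\sqrt{1+nk/c^2})$ on some positive semidefinite matrices. Their modified method avoids this loss, but its output is in general not the Gram matrix of a projection of the features. Their bound does not apply to synthetic landmarks~\cite{ZTK} or to other encodings of a subspace. We know of no earlier lower bound for KPCA that is superlinear in $d$, and of no earlier relative-error protocol for $p>2$ that avoids polynomial dependence on both $n$ and the feature dimension.

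We borrow two tools from other areas. One is the partial transpose from quantum information~\cite{Peres,WH}; Lemma~\ref{lem:product} is in the spirit of spectral criteria for separable states~\cite{NK}. The other is the conditioning argument known as correlation rounding~\cite{Mon,RT}.

\section{Backgrounds}\label{sec:back}

We write $\|X\|$, $\|X\|_F$ and $\|X\|_p$ for the operator, Frobenius and Schatten-$p$ norms, and $\sigma_j(X)$ for the singular values. We also use the norm $\|X\|_{(k)}=(\sum_{j\le k}\sigma_j(X)^2)^{1/2}$. The projection onto a subspace $W$ is $P_W$, and $P_W^\perp=I-P_W$.

{\bf Kernel PCA.} A kernel $\kappa$ has a feature map $\phi$. The polynomial kernel is $\inner{x}{x'}^q$ and the Gaussian kernel is $\exp(-\|x-x'\|^2/2)$. The columns of $\Phi$ are the features of the $n$ data points, and $K=\Phi^\top\Phi$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Throughout,
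\[ r=p/2,\qquad \OPT=\sum_{j>k}\lambda_j^r .\]

\begin{definition}
A subspace $L$ of the feature space, of dimension at most $k$, is a \emph{solution} if
\[ \|P_L^\perp\Phi\|_p^p\le(1+\epsilon)\OPT+\Delta\|\Phi\|^p. \]
\end{definition}
For $p=2$ this is the definition in~\cite{BLSWX}, with the additive term rescaled. The left side equals $\|K-\Phi^\top P_L\Phi\|_r^r$. Thus $p=2$ and $p=4$ measure the error in the kernel matrix in the trace and Frobenius norms.

{\bf Communication.} The data is partitioned arbitrarily among $s\ge2$ workers, each of which exchanges self-delimiting messages with a master. As in the protocol of~\cite{BLSWX}, every worker must end up with a solution. We require success with probability $2/3$ and count the total number of bits in the worst case. Randomness is shared and local computation is free. Coordinates have $B$ bits on each side of the binary point. Constants and degrees of polynomials may depend on $p$. The notation $\Otil$ hides factors polynomial in $B$, $\log(sdk/\epsilon\Delta)$, $\log\log n$ and, for polynomial kernels, $\log q$.

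{\bf Standard Facts.}
\begin{itemize}
\item[\bf F1] For $X,Y\succeq0$ and $a\ge1$, $\tr(X+Y)^a\ge\tr X^a+\tr Y^a$. The inequality is reversed for $0<a\le1$~\cite{McC}.
\item[\bf F2] For $1\le a\le2$ and $\theta=1-1/a$, H\"older's inequality gives $\|X\|_a\le\|X\|_1^{1-2\theta}\|X\|_F^{2\theta}$.
\item[\bf F3] Let $G$ be a standard Gaussian matrix with $w$ columns. Fix $X$, and fix $Z$ with $m\le w$ orthonormal columns. With probability at least $1-3e^{-t^2/2}$, the singular values of $Z^\top G$ lie in $\sqrt w\pm(\sqrt m+t)$, and $\|XG\|\le\|X\|_F+(\sqrt w+t)\|X\|$~\cite{DS,HMT}.
\item[\bf F4] If $\kappa'$ and $\kappa-\kappa'$ are both kernels on a finite set, then a linear contraction takes $\phi(x)$ to the $\kappa'$-feature of $x$ for all $x$ in the set.
\end{itemize}

\section{Overview}\label{sec:overview}

An example suggests where the threshold lies. Take the quadratic kernel, and spread the data over the unit sphere of a hidden $w$-dimensional subspace of $\RR^d$. The top principal component is the projection matrix of that subspace. If its eigenvalue is scaled to $1$, there are $\Theta(w^2)$ further eigenvalues of size $\Theta(1/w)$, so $\OPT=\Theta(w^{2-r})$. When $\epsilon w^{2-r}$ is small, a solution has to reveal the subspace, which takes about $dw$ bits. For $r<2$ this allows $w\approx\epsilon^{-1/(2-r)}$. For $r=2$ it allows $w=d/2$.

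{\bf Challenges.} Three things are needed to turn this example into tight bounds.

{\bf I.} The hard instance must work for other kernels and give the right dependence on $k$ and $\epsilon$. We hide $k$ random tensors of order three in the cubic terms of the kernel (Section~\ref{sec:instance}).

{\bf II.} At $p=4$ no instance may be worse, although a principal component is a mean of features whose total variance can be unbounded. We show that on a known finite domain, the Frobenius norm of the second moment already controls mean estimation (Section~\ref{sec:cover}).

{\bf III.} Below $p=4$, the top components must always depend on only a few input directions. We use the fact that a covariance matrix of product vectors is fixed by partial transposition, an operation that preserves the Frobenius norm. The Frobenius norm of the far tail of the spectrum is guaranteed to be small exactly when $r<2$ (Section~\ref{sec:reduce}).

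{\bf Main Theoretical Results.} Let $0<\Delta\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant, and let $C_0$ be a large constant. The lower bounds also hold for $\Delta=0$, and use only logarithmic word length $B$.

\begin{theorem}\label{thm:below}
Fix $2<p<4$. Consider the Gaussian kernel or a polynomial kernel of degree $q\ge3$.
\begin{enumerate}
\item If $d\ge(k/\epsilon)^{C_0}$, every protocol uses $\Omega(sdk/\epsilon^{2/(4-p)})$ bits.
\item Some protocol uses $\Otil\big(sdk/\epsilon^{2/(4-p)}+\poly(sk\epsilon^{-1}\log n)\big)$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:at}
\begin{enumerate}
\item Fix $p\ge4$. For the Gaussian kernel or a polynomial kernel of degree $q\ge3+\log_2k$, if $d\ge C_0(k+1/\epsilon)$, every protocol uses $\Omega(sd^2k/\epsilon^{4/p})$ bits.
\item For $p=4$ and any kernel on a domain of $2^b$ points, some protocol uses $\Otil(sb^2k/\epsilon+\poly(sk/\epsilon))$ bits. Here $b=\Otil(d)$ for points of $\RR^d$, and $b=\Otil(\rho)$ for points with at most $\rho$ nonzero entries.
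\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sparse}
Fix $p>2$. For the linear kernel on points with $\rho\ge2$ nonzero entries, if $d\ge k\rho^{p/2}/\epsilon$, every protocol uses $\Omega(s\rho^{p/2}k/\epsilon)$ bits.
\end{theorem}

For polynomial kernels the hard instances have $n=d^{O(q)}$ points. For the Gaussian kernel they have $\log n=O(\log k)+\poly(1/\epsilon)$ when $p<4$, and $\log n=O(d)$ when $p\ge4$. The upper bounds match on these instances too, because their leading terms depend on $n$ only through $\log\log n$.

\section{Lower Bounds}\label{sec:lower}

We construct distributions on data sets for which any one subspace is rarely a solution. This is enough, because a worker without data has to be told which subspace to output.

\begin{lemma}\label{lem:count}
Suppose that under some distribution on data sets, every fixed $L$ is a solution with probability at most $2^{-M}$, where $M\ge4$. Then every protocol uses $\Omega(sM)$ bits.
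\end{lemma}
\begin{proof}
Give all the data to worker $1$, and fix the coins of an $N$-bit protocol so that it succeeds with probability at least $2/3$. Some other worker exchanges at most $N/(s-1)$ bits on average. With probability at least $1/2$, it is correct and exchanges at most $N'=6N/(s-1)$ bits. It has at most $2^{N'+1}$ outputs on such transcripts, so $1/2\le2^{N'+1-M}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose $\lambda_k>\lambda_{k+1}$, and let $U$ be the top $k$ eigenspace of $\Phi\Phi^\top$. Every solution $L$ satisfies
\[ \|P_L-P_U\|_F^2\le\frac{2k}{\lambda_k-\lambda_{k+1}}\Big(\frac{\epsilon\OPT+\Delta\lambda_1^r}{k}\Big)^{1/r}. \]
\end{lemma}
\begin{proof}
Write $\Phi\Phi^\top=(\lambda_k-\lambda_{k+1})P_U+\Sigma$. The eigenvalues of $\Sigma\succeq0$ after the $k$-th are still $\lambda_{k+1},\lambda_{k+2},\dots$. By {\bf F1} and interlacing,
\[ \|P_L^\perp\Phi\|_p^p\ge(\lambda_k-\lambda_{k+1})^r\tr(P_L^\perp P_UP_L^\perp)^r+\OPT. \]
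The operator $P_L^\perp P_UP_L^\perp$ has rank at most $k$ and trace at least $\frac12\|P_L-P_U\|_F^2$. The power mean inequality finishes the proof.
\end{proof}

\subsection{The Hard Instance}\label{sec:instance}

Put $\bar r=\min(r,2)$, $\theta=1-1/\bar r$, $h=\lfloor d/4\rfloor$ and $\delta=1/40$. We choose a small constant $\gamma$, then a small constant $c$, and then $\epsilon_0$ and $C_0$. Let
\[
(w,m)=\big(\lfloor c\,\epsilon^{-1/(2-r)}\rfloor,\ 1\big)\ \text{ if }p<4,\qquad
(w,m)=\big(h,\ \lfloor c\,\epsilon^{-2/r}\rfloor\big)\ \text{ if }p\ge4.
\]
In both cases $1\le w,m\le h$, and the bound to be proved is $\Omega(skhwm)$.

The data has $k$ groups. Group $g$ hides an independent standard Gaussian matrix $T_g\in\RR^{h\times wm}$. It has one point for each pair $(a,u)$, where $a\in\{\pm1\}^w$ and $u\in\{\pm1\}^m$ range over fixed $2q$-wise independent sample spaces of size $d^{O(q)}$~\cite{ABI}. For the Gaussian kernel, or whenever they are smaller, we use the full cubes instead. Set
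\[ z=a\otimes u,\qquad y=\mathrm{sign}(T_gz),\qquad v=\Big(\sqrt{R_1/w}\;a,\ \sqrt{R_2/m}\;u,\ \sqrt{R_3/h}\;y\Big). \]
Here $R_i\in[\gamma w_i^\theta/4,\gamma w_i^\theta]$, with $w_1=w_3=w$ and $w_2=m$.

With $e_g$ the $g$-th basis vector of $\RR^k$, the data point is $(e_g,v/\sqrt q)$ for the polynomial kernel and $(d\,e_g,v)$ for the Gaussian kernel. We choose the $R_i$ so that the coordinates coming from $v$ are signed powers of two. For the polynomial kernel with $p<4$, each group gets its own coordinates for $a$ and $u$. In all cases the points fit in $\RR^d$.

For two points, let $t_1=\inner{a}{a'}/w$, $t_2=\inner{u}{u'}/m$, $t_3=\inner{y}{y'}/h$ and $Z=\sum_iR_it_i$. Multiply the Gaussian kernel by the constant $e^{\|v\|^2}$. Within a group the kernel is then $(1+Z/q)^q$ or $e^Z$. Both have the form
\[ 1+\sum_{j\ge1}\alpha_jZ^j,\qquad 0\le\alpha_j\le1/j!,\qquad\alpha_3\ge1/27. \]
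Divide $\Phi$ by the square root of the group size. Neither rescaling changes the set of solutions.

Let $J\in\RR^{n\times k}$ have the normalized group indicators as columns, and let $K'=K-JJ^\top$. Let $Y_g$ be the average of $yz^\top$ over group $g$. The next lemma, proved in Appendix~\ref{app:good}, says that there is a spectral gap, that the tail is small, and that $Y_g$ is correlated with $T_g$.

\begin{lemma}\label{lem:good}
With probability at least $2^{-k-1}$ the instance is \emph{good}, meaning that $\|K'\|\le\delta$, $\|K'\|_r^r\le k$, and for every $g$,
\[ \inner{Y_g}{T_g}\ge h\sqrt{wm}/2,\qquad\|T_g\|_F\le2\sqrt{hwm}. \]
\end{lemma}

\subsection{Recovering the Hidden Tensors}

\begin{lemma}\label{lem:recover}
For every fixed $L$, the probability that the instance is good and $L$ is a solution is at most $\exp(-khwm/128)$.
\end{lemma}
\begin{proof}
Let $\beta=6\alpha_3R_1R_2R_3/(wmh)$. Then $\beta h=\Omega(\gamma^3w^{2\theta-1}m^{\theta-1})$. So by taking $c$ small, we can make $\epsilon^{1/r}/(\beta h)$ smaller than any given constant.

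{\it Two fixed linear maps.} Consider the set of points given by all tuples $(g,a,u,y)$, with $y\in\{\pm1\}^h$ unrestricted. We claim that on this set the kernel dominates half of each of the kernels
\[ \mathbf 1[g=g']\qquad\text{and}\qquad\beta\,\mathbf 1[g=g']\inner{yz^\top}{y'z'^\top}. \]
For the polynomial kernel, these are two terms of the multinomial expansion, and all its terms are kernels. (If $q=3$, then either $k=1$ or the private coordinates supply the factor $\mathbf 1[g=g']$.) For the Gaussian kernel, the same holds for the block diagonal part of the Gram matrix. Each block is a tensor product of at most $d$ matrices $\left(\begin{smallmatrix}e^x&e^{-x}\\e^{-x}&e^x\end{smallmatrix}\right)$ with $x\ge\gamma/(4d)$, so its least eigenvalue is $d^{-O(d)}$. The rest of the Gram matrix has norm $e^{-d^2+O(d)}$. This proves the claim.

By {\bf F4}, there are linear maps $E^\top$ and $\Pi$ of norm at most $2$, independent of the $T_g$, such that $E^\top\phi(x)=e_g$ and $\Pi\phi(x)=\sqrt\beta\,e_g\otimes yz^\top$. Thus $\Phi^\top E=J$, and column $g$ of $\Pi\Phi J$ is $\sqrt\beta\,e_g\otimes Y_g$. The coordinates of $z$ are orthonormal functions on a group. By Bessel's inequality, any function $f$ on the group has $\|\EE[f\,yz^\top]\|_F^2\le h\,\EE f^2$. Hence
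\[ \|\Pi\Phi\|\le\sqrt{\beta h},\qquad\|Y_g\|_F\le\sqrt h. \]

{\it Decoding a solution.} Suppose the instance is good and $L$ is a solution. Then $\lambda_1,\dots,\lambda_k\in[1-\delta,1+\delta]$, $\lambda_{k+1}\le\delta$ and $\OPT\le k$. Lemma~\ref{lem:gap} gives $\|P_L-P_U\|_F^2=O(k\epsilon^{1/r})$.

Let $Q$ project onto the top $k$ eigenspace of $K$. Then $P_UE=\Phi(KQ)^\dagger J$. Since $J=KJ-K'J$, we have $\|(I-Q)J\|\le2\delta$ and $\|(KQ)^\dagger J-QJ\|\le2\delta$. Therefore
\[ \|\Pi P_LE-\Pi\Phi J\|_F\le4\|P_L-P_U\|_F+4\delta\sqrt{k\beta h}\le5\delta\sqrt{k\beta h}. \]
Let $\hat Y_g$ be block $g$ of column $g$ of $\beta^{-1/2}\Pi P_LE$. It depends only on $L$. Concatenating over the groups, we have $\|\hat Y-Y\|_F\le5\delta\sqrt{kh}$, so
\[ \|\hat Y\|_F\le2\sqrt{kh},\qquad\inner{\hat Y}{T}\ge(\tfrac12-10\delta)kh\sqrt{wm}=kh\sqrt{wm}/4. \]
For fixed $\hat Y$, the variable $\inner{\hat Y}{T}$ is a centered Gaussian with variance $\|\hat Y\|_F^2$. Its tail bound proves the lemma.
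\end{proof}

Conditioned on a good instance, a fixed $L$ is a solution with probability at most $2^{k+1}e^{-khwm/128}$. Lemma~\ref{lem:count} now gives part 1 of Theorems~\ref{thm:below} and~\ref{thm:at}.

\subsection{Sparse Points}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For a small constant $c$, take a prime $N\in[c\rho^r/\epsilon,2c\rho^r/\epsilon]$. As $\epsilon_0$ is small, $N$ is large and at least $2\rho$. Use $k$ blocks of $N$ coordinates, and draw a uniform $u_g\in\{\pm1\}^N$ for each block. The data points are the restrictions of $u_g$ to the progressions $\{i+j,\dots,i+\rho j\}$ modulo $N$, for all $i$ and all $j\ne0$.

A coordinate lies in $\rho(N-1)$ progressions, and a pair of coordinates lies in $\rho(\rho-1)$. So after scaling, $\Phi\Phi^\top=I+\mu P_U$ on these coordinates, where $U$ is spanned by the $u_g$ and $\mu=(\rho-1)N/(N-\rho)\in[\rho/2,2\rho]$. Since $\OPT\le kN$, Lemma~\ref{lem:gap} gives $\|P_L-P_U\|_F^2\le k/100$ for every solution.

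Suppose $L$ solves two instances, whose vectors in block $g$ differ in a fraction $f_g$ of the positions. Then $\sum_g8f_g(1-f_g)=\|P_U-P_{U'}\|_F^2\le k/25$. After changing the signs of some blocks, the two instances differ in at most $kN/100$ positions. So a fixed $L$ is a solution with probability at most $2^ke^{-\Omega(kN)}$, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Matching Protocols}\label{sec:upper}

Now let $2<p\le4$ and $\Phi\ne0$. Define $\tau$, which the parties do not know, by
\[ k\tau^r=\epsilon\OPT+\Delta\|\Phi\|^p. \]
It suffices to achieve error $\OPT+O(k\tau^r)$ and then rescale $\epsilon$ and $\Delta$. Our goal is a low-dimensional subspace $W$, known to everyone, such that
\begin{equation}\label{eq:goal}
\|\Phi^\top P_W^\perp\Phi\|_{(k)}=O(\sqrt k\,\tau).
\end{equation}

To fix a scale, worker $i$ sends its point of largest feature norm. It also sends the ratio of the norm of its block $\Phi^i$ to that feature norm, rounded up to a power of two. The master broadcasts the message giving the largest estimate. This yields a public $\Lambda$ with $4\|\Phi\|^2\le\Lambda\le16s\|\Phi\|^2$, and a public lower bound $\tau_0=\Delta\Lambda/(16sk)$ on both $\tau$ and $\|\Phi\|^2$.

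The protocols have $\Otil(1)$ randomized steps. We say \emph{with high probability} when the failure probability is small enough for a union bound over all of them. This costs $\Otil(1)$ factors, and is understood in the lemmas below that describe protocols.

\subsection{Sketching the Right Singular Vectors}

Let $D$ be the power of two in $[16k/\epsilon,32k/\epsilon)$.

\begin{definition}
A matrix $\Psi$, whose columns lie in a public finite-dimensional space and are held by the workers, is \emph{admissible} if $\|\Psi\|^2\le\Lambda$ and $\sum_{j>k}\sigma_j(\Psi)^p\le D\tau^r$.
\end{definition}

Any matrix within Frobenius distance $\sqrt{\tau_0}$ of a projection of $\Phi$ is admissible, and projections preserve admissibility. An admissible matrix satisfies
\begin{equation}\label{eq:decay}
\sigma_{k+j}(\Psi)^2\le(D/j)^{1/r}\tau\qquad(j\ge1).
\end{equation}
Approximate right singular vectors are cheap to compute, since each worker needs only its own rows. The following lemma is a variant of the sketches in~\cite{BLSWX,BWZ} and is proved in Appendix~\ref{app:sketch}. We pad every block with $\poly(sD)$ zero columns, so that there are always enough columns.

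\begin{lemma}\label{lem:sketch}
Let $\Psi$ be admissible, let $0<\eta<1$, and let $m,1/\eta\le\poly(D)$. With $\Otil(\poly(sD))$ bits, the workers can obtain their own rows of a matrix $V$ with $m$ orthonormal columns such that for all $j$,
\[ \sigma_j\big(\Psi(I-VV^\top)\big)^2\le(1+\eta)\sigma_{m+j}(\Psi)^2+\eta\tau. \]
\end{lemma}

\subsection{Decoding a Subspace from Sampled Points}\label{sec:cover}

The error of the sample mean is governed by the trace of the covariance. On a finite set, another estimator needs only a bound on the Frobenius norm.

\begin{lemma}\label{lem:mean}
Let $\Ycal$ be a finite set of vectors, $\sigma>0$ and $t\ge1$. There is a function $F:\Ycal^t\to\mathrm{conv}\,\Ycal$ such that for every distribution $\mu$ on $\Ycal$ with $\|\EE_\mu YY^\top\|_F\le\sigma$, independent samples from $\mu$ satisfy
\[ \EE\|F(Y_1,\dots,Y_t)-\EE_\mu Y\|^2\le2\sigma\sqrt{\ln|\Ycal|/t}. \]
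\end{lemma}
\begin{proof}
The functions $F$ form a compact convex set, the allowed $\mu$ form a compact set, and the risk is continuous and is convex in $F$. By the minimax theorem, it suffices to bound the Bayes risk when $\mu$ is drawn from a known prior. The samples are then exchangeable, so
\[ \sum_{j=0}^{t-1}I(Y_{j+1};Y_{j+2}\mid Y_1,\dots,Y_j)=I(Y_1,\dots,Y_t;Y_{t+1})\le\ln|\Ycal|. \]
Pick $j$ whose term is at most $\ln|\Ycal|/t$, and output the posterior mean of $\EE_\mu Y$ given $Y_1,\dots,Y_j$.

Condition on these samples. Let $P$ be the law of $(Y_{j+1},Y_{j+2})$, let $Q$ be the product of its marginals, and let $f(y,y')=\inner{y}{y'}$. The conditional risk is exactly $\EE_Pf-\EE_Qf$. With $\Sigma_\mu=\EE_\mu YY^\top$, we have $\EE_Pf^2=\EE\|\Sigma_\mu\|_F^2\le\sigma^2$ and $\EE_Qf^2=\|\EE\Sigma_\mu\|_F^2\le\sigma^2$. By Cauchy--Schwarz,
\[ \EE_Pf-\EE_Qf\le\big\|\sqrt P-\sqrt Q\big\|\,\big\|f(\sqrt P+\sqrt Q)\big\|\le2\sigma\sqrt{\mathrm{KL}(P\|Q)}. \]
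Now average over $Y_1,\dots,Y_j$ and apply Jensen's inequality.
\end{proof}

We apply this estimator to points sampled by leverage scores.

\begin{lemma}\label{lem:cover}
Let $\Psi$ be admissible, with columns from a public set of $2^b$ vectors. With $\Otil(sb^2D+\poly(sD))$ bits, all parties can learn a subspace $W$ of the span of this set, of dimension $\Otil(D)$, such that $\|P_W^\perp\Psi\|^2\le4\tau$.
\end{lemma}
\begin{proof}
We start from $W=0$ and enlarge it in steps. Let $R=P_W^\perp\Psi$ and $\eta=1/(16\log_2(4D))$.

{\it One step.} A step has public parameters $m\le2D$ and $\nu$. For its analysis, assume that $\|R\|^2\le\nu$ and $\nu\ge4\tau$. Then
\[ \|R^\top R\|_F^2\le k\nu^2+\nu^{2-r}D\tau^r\le2D\nu^2. \]
Obtain $V$ from Lemma~\ref{lem:sketch} applied to $R$, $m$ and $\eta$. Write $V_i$ for row $i$ of $V$ and $R_i$ for column $i$ of $R$. Each worker reports the sum of its values $\|V_i\|^2$, rounded up to a multiple of $1/s$. To draw a sample, the master picks a worker in proportion to these reports, and that worker picks one of its rows in proportion to $\|V_i\|^2$. So index $i$ has probability $\pi_i\ge\|V_i\|^2/(2m)$.

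The worker broadcasts column $i$ of $\Psi$ and a rounded version $\tilde V_i/\pi_i$ of $V_i/\pi_i$. If $\|V_i\|\le\eta/(4\sqrt n)$, it rounds to zero. Otherwise it rounds toward zero in floating point, with a common exponent and relative error at most $\eta/4$. A sample then takes $b'=b+\Otil(D)$ bits, and we have $\|\tilde V_i\|\le\|V_i\|$ and $\|\tilde V-V\|_F\le\eta\sqrt m/2$.

Regard the matrix $Y=R_i\tilde V_i/\pi_i$ as a vector. It lies in a public set of size $2^{b'}$ and has mean $R\tilde V$. Moreover,
\[ \|\EE YY^\top\|_F^2=\sum_{i,j}\frac{\inner{R_i}{R_j}^2\inner{\tilde V_i}{\tilde V_j}^2}{\pi_i\pi_j}\le4m^2\|R^\top R\|_F^2\le8m^2D\nu^2. \]
By Lemma~\ref{lem:mean} and Markov's inequality, $\Otil(b'D)$ samples give everyone a matrix $\hat X$ with $\|\hat X-RV\|_F^2\le\eta m\nu$, with high probability. Add its columns to $W$, and let $R'$ be the new residual. Then $\|R'V\|_F^2\le\eta m\nu$. Weyl's inequality for $R'R'^\top=R'VV^\top R'^\top+R'(I-VV^\top)R'^\top$ gives
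\begin{equation}\label{eq:halve}
\sigma_{\lfloor m/2\rfloor+1}(R')^2\le2\eta\nu+\|R(I-VV^\top)\|^2\le\sigma_{m+1}(R)^2+4\eta\nu.
\end{equation}

{\it Iteration.} A phase runs the steps $m=2D,D,\dots,1$ with one value of $\nu$. Initially $\sigma_{2D+1}(R)^2\le\tau$ by~\eqref{eq:decay}. So by~\eqref{eq:halve}, the phase ends with $\|R\|^2\le\tau+\nu/4\le\nu/2$. Run phases with $\nu=\Lambda,\Lambda/2,\dots$ as long as $\nu\ge\tau_0$. By induction, our assumptions hold until $\nu$ drops below $4\tau$, and at that point $\|R\|^2\le4\tau$. Later phases cannot increase $\|R\|$. There are $\Otil(1)$ steps, each costing $\Otil(sb'^2D+\poly(sD))$ bits.
\end{proof}

\subsection{Reducing the Input Dimension}\label{sec:reduce}

In this subsection $p<4$, and $\xi=\epsilon^{1/(2-r)}=\epsilon^{2/(4-p)}$. We first treat features that are product vectors.

\begin{lemma}\label{lem:product}
Let $\Psi$ be admissible, with columns $x_i\otimes\chi_i$ where $x_i\in\RR^d$. With $\Otil(sdk/\xi+\poly(sD))$ bits, all parties can learn a subspace $S\subseteq\RR^d$ of dimension $\Otil(k/\xi)$ such that
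\[ \|\Psi^\top(P_S^\perp\otimes I)\Psi\|_{(k)}=O(\sqrt k\,\tau). \]
\end{lemma}
\begin{proof}
{\it Head and tail.} Apply Lemma~\ref{lem:sketch} with $\eta=\xi$ and $m=k+\lceil D\xi^{-r}\rceil=O(k/\xi^2)$. Write $\Psi\Psi^\top=H+T$, where $H=\Psi VV^\top\Psi^\top$. Both parts lie between $0$ and $\Psi\Psi^\top$. By~\eqref{eq:decay}, $\|T\|\le3\xi\tau$, so
\[ \|T\|_F^2\le k(3\xi\tau)^2+(3\xi\tau)^{2-r}D\tau^r=O(k\tau^2). \]
Split $H=H_1+H_2$, where $H_1$ carries the top $k$ eigenvalues. As $H$ has rank at most $m$, H\"older's inequality gives $\tr H_2\le m^{1-1/r}D^{1/r}\tau=O(k\tau/\xi)$.

{\it Partial transposition.} Define linear maps by $(X\otimes Y)^\Gamma=X\otimes Y^\top$ and $\tr_2(X\otimes Y)=(\tr Y)X$. The map $\Gamma$ preserves symmetry and the Frobenius norm. It fixes $\Psi\Psi^\top$, because the columns are real product vectors.

Let $M=\tr_2H$. Then $H^\Gamma\preceq M\otimes I$~\cite{WH}. Indeed, by linearity it suffices to consider $H=vv^\top$, where $v=\sum_is_i\,e_i\otimes f_i$ is a singular value decomposition. For a test vector $z$ with $z_{ij}=\inner{z}{e_i\otimes f_j}$, the claim follows from $\sum s_is_jz_{ij}z_{ji}\le\sum s_i^2z_{ij}^2$. Consequently,
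\begin{equation}\label{eq:ppt}
\Psi\Psi^\top=H^\Gamma+T^\Gamma\preceq M\otimes I+T^\Gamma.
\end{equation}
Let $N=(M+\tau I)^{-1/2}\otimes I$. The matrix $NH_1N$ has rank at most $k$, and by~\eqref{eq:ppt} it is at most $I+NT^\Gamma N$. So its trace is at most $k+\sqrt k\|T\|_F/\tau$. Hence
\[ \tr\big(M(M+\tau I)^{-1}\big)=\tr(NHN)\le k+\frac{\sqrt k\|T\|_F+\tr H_2}{\tau}\le m' \]
for a public number $m'=O(k/\xi)$. Thus $M$ has at most $2m'$ eigenvalues above $\tau$, and its other eigenvalues sum to at most $2m'\tau$.

{\it Finding $S$.} We use the randomized range finder~\cite{HMT}. We have $M=FF^\top$, where $F=\sum_ix_i(\chi_i\otimes V_i^\top)^\top$ is $\Psi V$ reshaped to have $d$ rows. Each worker knows its part of this sum. Take a shared Gaussian matrix $G$ with $w=\Otil(m')$ columns, where $w\ge32m'$. The workers send their parts of $FG$ with $\Otil(1)$ bits per entry. The master broadcasts the sum $FG+E$, where the rounding error satisfies $\|E\|\le\sqrt{\tau_0}$. Let $S$ be the column space of this sum.

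Split $F=F_1+F_2$, where $F_1$ carries the singular values above $\sqrt\tau$ and has right singular vectors $Z$. Put $X=(Z^\top G)^\dagger Z^\top$. By {\bf F3}, with high probability $F_1GX=F_1$, $\|X\|\le2/\sqrt w$ and $\|F_2G\|\le3\sqrt{w\tau}$. So
\[ \|P_S^\perp F\|\le\|F-(FG+E)X\|=\|F_2-F_2GX-EX\|\le9\sqrt\tau. \]
Finally, compress~\eqref{eq:ppt} by $P_S^\perp\otimes I$. The norm in the lemma is at most $81\sqrt k\,\tau+\|T\|_F=O(\sqrt k\,\tau)$.
\end{proof}

Both of our kernels have the form $g(x)g(x')f(\inner{x}{x'})$, where $f(t)=\sum_jf_jt^j$ and $f_j\ge0$. So we may take $\phi(x)=g(x)\bigoplus_j\sqrt{f_j}\,x^{\otimes j}$. For a subspace $S\subseteq\RR^d$, let $\Fcal(S)$ be the closed span of $\phi(S)$. Then
\begin{equation}\label{eq:proj}
P_{\Fcal(S)}\phi(x)=\frac{g(x)}{g(P_Sx)}\,\phi(P_Sx).
\end{equation}
Lemma~\ref{lem:product} controls one tensor factor. Summing over the factors would lose the degree, which is unbounded for the Gaussian kernel. Repeating the lemma instead loses only a logarithm.

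\begin{lemma}\label{lem:reduce}
For a polynomial or Gaussian kernel, with $\Otil(sdk/\xi+\poly(sD))$ bits, all parties can learn a subspace $S\subseteq\RR^d$ of dimension $\Otil(k/\xi)$ such that $\|\Phi^\top P_{\Fcal(S)}^\perp\Phi\|_{(k)}=O(\sqrt k\,\tau)$.
\end{lemma}
\begin{proof}
Choose $\ell=\Otil(1)$ so that the terms of $f$ of degree above $2^\ell$ contribute at most $\tau$ to $\tr K$. For a polynomial kernel, take $2^\ell\ge q$. For the Gaussian kernel, a point $x$ contributes a tail probability of a Poisson variable with mean $\|x\|^2\le d4^B$, and $\tau\ge\Delta/k$. So $2^\ell\ge6d4^B+\log_2(nk/\Delta)$ suffices.

We build subspaces $0=S_0\subseteq\dots\subseteq S_\ell=S$. Write $u_i=\inner{x}{P_{S_i}^\perp x'}$. The kernel of $P_{\Fcal(S_i)}^\perp\phi$ is $g(x)g(x')(f(u_0)-f(u_0-u_i))$. As a series in the two kernels $u_i$ and $u_0-u_i$, it has nonnegative coefficients and is divisible by $u_i$. So it equals $u_i\kappa_i$ for a public kernel $\kappa_i$, with feature map $\chi_i$.

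The vectors $P_{S_i}^\perp x\otimes\chi_i(x)$ have the same Gram matrix as $P_{\Fcal(S_i)}^\perp\Phi$, so they form an admissible matrix. Apply Lemma~\ref{lem:product} to it, and add the resulting subspace to $S_i$ to obtain $S_{i+1}$. The Gram matrix $K_i$ of the kernel $u_{i+1}\kappa_i$ then satisfies $\|K_i\|_{(k)}=O(\sqrt k\,\tau)$.

Now expand $f(u_0)$ in the kernels $z_i=u_i-u_{i+1}$ for $i<\ell$ and $z_\ell=u_\ell$. Each monomial is a kernel. Let $N_i$ be its total degree in $z_i,\dots,z_\ell$. Since
\[ u_{i+1}u_i^{N-1}=\frac1N\sum_{j>i}z_j\frac{\partial}{\partial z_j}u_i^N, \]
its coefficient in $u_{i+1}\kappa_i$ is $N_{i+1}/N_i$ times its coefficient in $\kappa$, or zero if $N_i=0$.

The kernel of $P_{\Fcal(S)}^\perp\phi$ consists of the monomials with $N_\ell\ge1$. If such a monomial has degree $N_0\le2^\ell$, then the AM--GM inequality gives $\frac1\ell\sum_{i<\ell}N_{i+1}/N_i\ge(N_\ell/N_0)^{1/\ell}\ge\frac12$. Therefore
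\[ \Phi^\top P_{\Fcal(S)}^\perp\Phi\preceq\frac2\ell\sum_{i<\ell}K_i+\tau I, \]
and the triangle inequality completes the proof.
\end{proof}

\subsection{Overall Algorithm}

It remains to extract a solution from $W$. The next lemma is proved in Appendix~\ref{app:final}.

\begin{lemma}\label{lem:final}
Suppose all parties know a subspace $W$ satisfying~\eqref{eq:goal}. With $\Otil(sk\dim W+\poly(sD))$ bits, they can learn $L\subseteq W$ of dimension at most $k$ such that $\|P_L^\perp\Phi\|_p^p\le\OPT+O(k\tau^r)$.
\end{lemma}

\begin{algorithm}[h]
\caption{Distributed KPCA in the Schatten-$p$ norm}
\begin{algorithmic}[1]
\STATE If $p=4$, let $\Psi=\Phi$. If $p<4$, find $S$ by Lemma~\ref{lem:reduce}, and let $\Psi$ be a rounding of $P_{\Fcal(S)}\Phi$.
\STATE Find $W$ by applying Lemma~\ref{lem:cover} to $\Psi$.
\STATE Output the subspace $L\subseteq W$ given by Lemma~\ref{lem:final}.
\end{algorithmic}
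\end{algorithm}

For $p=4$, Lemma~\ref{lem:cover} gives~\eqref{eq:goal} directly. This proves part 2 of Theorem~\ref{thm:at}.

For $p<4$, by~\eqref{eq:proj} a column of $P_{\Fcal(S)}\Phi$ is determined by the coordinates of $P_Sx$ in an orthonormal basis of $S$, together with a scalar in $[0,1]$. The workers round these numbers toward zero. The Gaussian feature map is $1$-Lipschitz. The polynomial feature map is $qa^{q-1}$-Lipschitz on the ball of radius $a=\max\|x\|\ge2^{-B}$, and $a^q\le\|\Phi\|$. So $b=\Otil((k/\xi)\log n)$ bits per column give a matrix $\Psi$ with columns in $\Fcal(S)$ and $\|\Psi-P_{\Fcal(S)}\Phi\|_F\le\sqrt{\tau_0}$.

Step 2 then costs $\Otil(\poly(sD\log n))$ bits. It returns $W\subseteq\Fcal(S)$ with $\|P_W^\perp P_{\Fcal(S)}\Phi\|\le3\sqrt\tau$. Since $P_W^\perp=P_{\Fcal(S)}^\perp+P_W^\perp P_{\Fcal(S)}$, Lemma~\ref{lem:reduce} gives~\eqref{eq:goal}. This proves part 2 of Theorem~\ref{thm:below}.

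We do not claim that the estimator of Lemma~\ref{lem:mean} can be computed efficiently. For $p<4$ and constant $q$ it is not needed. One can take $W=\Fcal(S)$, and the protocol then uses only random projections and matrix factorizations.

\section{Conclusion}

For polynomial and Gaussian kernels, the linear dependence on $d$ achieved by Balcan et al.\ extends to all Schatten norms with $2<p<4$ and no further. At $p=4$ the dependence is quadratic, and no kernel is worse. Linear dependence on the sparsity does not extend to any $p>2$. For $p>4$ we have only lower bounds, and the exact complexity remains open. So does the existence of a computationally efficient protocol with optimal communication at $p=4$.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Write $K'=\bigoplus_gK_g+K_\times$, where $K_\times$ holds the entries between different groups. Expectations are over the hidden matrices and, where relevant, over two independent uniform points of the groups concerned.

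{\it Within a group.} Given $(a,u,a',u')$, the products $y_ly'_l$ are independent signs with mean $\frac2\pi\arcsin(t_1t_2)$. This mean has absolute value at most $|t_1|$. Since $w\le h$, the standard moment bounds for sums of bounded independent variables give
\[ \EE\,t_i^{2j}\le(Cj/w_i)^j\qquad(i=1,2,3) \]
for an absolute constant $C\ge1$. This holds for all $j\le q$, and for all $j$ in the Gaussian case.

Consider a monomial $t_1^{j_1}t_2^{j_2}t_3^{j_3}$ of degree $j$. Its normalized Gram matrix is positive semidefinite and has trace $1$. By H\"older's inequality, its expected squared Frobenius norm is at most $\prod_i(Cj/w_i)^{j_i}$. By {\bf F2} and Jensen's inequality, its expected Schatten-$\bar r$ norm is at most $(Cj)^{j/2}\prod_iw_i^{-\theta j_i}$. Summing over the monomials,
\[ \EE\|K_g\|_{\bar r}\le\sum_{j\ge1}\frac{(Cj)^{j/2}(3\gamma)^j}{j!}=O(\gamma). \]

Next, $\inner{Y_g}{T_g}$ is the average over the group of $\sum_l|(T_gz)_l|$. It has mean $\sqrt{2/\pi}\,h\sqrt{wm}$. It is a $\sqrt h$-Lipschitz function of $T_g$, because the coordinates of $z$ are orthonormal. By Gaussian concentration, the two conditions on $T_g$ fail with probability $e^{-\Omega(hwm)}$.

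So for small $\gamma$, each group satisfies these two conditions and $\|K_g\|_{\bar r}\le\delta/2$ with probability at least $1/2$, independently of the other groups. Condition on this for all groups.

{\it Between groups.} For the Gaussian kernel, $\|K_\times\|_1\le e^{-d^2+O(d)}$. For the polynomial kernel, each entry of $K_\times$ involves two groups, so the conditioning increases its second moment by a factor of at most $4$. Without the conditioning, $y$ and $y'$ are independent and uniform.

If $p\ge4$, the kernel between groups is $(Z/q)^q$, and $\EE Z^{2q}\le O(\gamma\sqrt q)^{2q}$. So $\EE\|K_\times\|_F^2\le k^2\,O(\gamma)^{2q}=O(\gamma)$, using $k\le2^q$.

If $p<4$, the kernel between groups is $(R_3t_3/q)^q$. So $K_\times$ is a positive semidefinite matrix minus its block diagonal part, and
\[ \|K_\times\|_1\le2k(R_3/q)^q,\qquad\EE\|K_\times\|_F^2\le4k^2(R_3/q)^{2q}(2q/h)^q. \]
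By {\bf F2}, $\EE\|K_\times\|_r\le2k(w/h)^\theta$. This is small when $d\ge(k/\epsilon)^{C_0}$.

In every case, $\|K_\times\|_{\bar r}\le\delta/2$ with conditional probability at least $1/2$. Then $\|K'\|\le\delta$ and $\|K'\|_r\le\frac\delta2k^{1/r}+\frac\delta2\le k^{1/r}$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

Let $\zeta=\eta/100$ and $t=m+k+\lceil D(s/\zeta^2)^r\rceil$. Worker $i$ computes the top $t$ right singular vectors $Z^i$ of its block $\Psi^i$. By~\eqref{eq:decay}, $\sigma_{t+1}(\Psi^i)^2\le\zeta^2\tau/s$. So truncating every block to rank $t$ changes $\Psi$ by at most $\zeta\sqrt\tau$ in operator norm.

The truncated matrix has rank at most $st$. By {\bf F3}, with high probability a shared and suitably scaled Gaussian matrix $G$ with $\Otil(st/\zeta^2)$ rows preserves all norms in its range up to a factor $1\pm\zeta$. Worker $i$ broadcasts a rounding $N^i$ of $G\Psi^iZ^i$. With $\Otil(1)$ bits per entry, the total rounding error has norm at most $\zeta\sqrt{\tau_0}$. Then $\tilde\Psi=[N^1,\dots,N^s]\,\mathrm{diag}(Z^1,\dots,Z^s)^\top$ satisfies, for all unit vectors $x$,
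\[ \big|\,\|\tilde\Psi x\|-\|\Psi x\|\,\big|\le\zeta\|\Psi x\|+3\zeta\sqrt\tau. \]

Everyone computes the top $m$ right singular vectors $X$ of $[N^1,\dots,N^s]$. Each worker then knows its rows of $V=\mathrm{diag}(Z^1,\dots,Z^s)X$, whose columns are top right singular vectors of $\tilde\Psi$. Applying the Courant--Fischer theorem twice,
\[ (1-\zeta)\,\sigma_j\big(\Psi(I-VV^\top)\big)\le\sigma_{m+j}(\tilde\Psi)+3\zeta\sqrt\tau\le(1+\zeta)\sigma_{m+j}(\Psi)+6\zeta\sqrt\tau. \]
The square of the right side is at most $(1+7\zeta)\big((1+\zeta)\sigma_{m+j}(\Psi)^2+6\zeta\tau\big)$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:final}}\label{app:final}

As in~\cite{BCW}, we pass from right singular vectors to a left subspace and split the error into blocks. Obtain $V$ from Lemma~\ref{lem:sketch} applied to $\Phi$, with $m=k$ and $\eta=\epsilon$. The workers send their parts of $P_W\Phi V$, rounded in an orthonormal basis of $W$. The master broadcasts the sum $P_W\Phi V+E$, where $\|E\|_F\le\tau_0/\sqrt\Lambda$. Let $L\subseteq W$ be its column space, and let $R=\Phi^\top P_L^\perp\Phi$. Then
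\[ RV=\Phi^\top P_W^\perp\Phi V-\Phi^\top P_L^\perp E. \]
By~\eqref{eq:goal}, $\|RV\|_F=O(\sqrt k\,\tau)$. Since $r\le2$, it follows that $\|RV\|_r^r\le k^{1-r/2}\|RV\|_F^r=O(k\tau^r)$.

Let $Q=I-VV^\top$. Two applications of {\bf F1} with exponent $r/2$ give
\[ \|P_L^\perp\Phi\|_p^p=\|R\|_r^r\le\|RV\|_r^r+\|RQ\|_r^r\le2\|RV\|_r^r+\|QRQ\|_r^r. \]
As $0\preceq QRQ\preceq QKQ$, the eigenvalues $\mu_j$ of $QRQ$ satisfy both $\mu_j\le(1+\epsilon)\lambda_{k+j}+\epsilon\tau$ and $\mu_j\le\lambda_j$.

For $j\le k+D$, the first bound and convexity give $\mu_j^r\le(1+O(\epsilon))\lambda_{k+j}^r+O(\epsilon)\tau^r$. For $j>k+D$, use the second bound. Only $\lambda_{k+D+1},\dots,\lambda_{2k+D}$ are counted twice, and each is at most $\tau$ by~\eqref{eq:decay}. Hence
\[ \|QRQ\|_r^r\le(1+O(\epsilon))\OPT+O(\epsilon D+k)\tau^r=\OPT+O(k\tau^r), \]
which proves the lemma. \qed

\end{document}
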